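# On the number of linear pieces in the solution path of the affine-constrained $\ell_1$ regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal mapping of the $\ell_1$ norm restricted to a hyperplane $\mu^\top z=c$ is piecewise affine in the regularization parameter. We ask how many pieces it can have for a given constraint. We show that an explicit function of $\mu$ gives the answer, up to a factor polylogarithmic in the dimension $n$ and in the ratio of the extreme weights. The worst case is $\Theta(n\log n)$ for $\mu_l=n+l$ and $\Theta(n^{6/5})$ for $\mu_l=l$. The exponent $6/5$ also holds for Gaussian weights. For least squares problems with an arbitrary design, we determine the worst case over all constraints exactly: it is $(3^n-1)/2$ when $c\ne0$, and $(3^n+3)/2-2^n$ when $c=0$.

## 1 Introduction

Let $n\ge2$, let $\mu\in\mathbb R^n$ have nonzero entries, and let $c\in\mathbb R$. The affine-constrained $\ell_1$ regularizer $q_{\mu,c}(z)$ equals $\|z\|_1$ if $\mu^\top z=c$, and $+\infty$ otherwise. Problems of the form
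$$\min_{z\in\mathbb R^n}\ \tfrac12\|Az-b\|^2+\lambda q_{\mu,c}(z)\tag{1}$$
occur in compositional regression [7], subspace clustering [9] and portfolio selection [10]. When $A$ has full column rank, the solution is continuous and piecewise affine in $\lambda>0$. We call the maximal intervals on which it is affine its *pieces*. An exact path-following method must visit all of them.

The basic case $A=I$ gives the *proximal path*
$$z(\lambda)={\rm Prox}_{\lambda q_{\mu,c}}(x).$$
Li, Lin and Toh [6], extending [9], showed how to evaluate this mapping for fixed $\lambda$ and studied its B-subdifferential. Without the constraint, the path is soft thresholding and has at most $n+1$ pieces. With the constraint, a coordinate that has vanished can reappear as $\lambda$ increases. We therefore ask for the size of
$$K(\mu,c):=\max_{x\in\mathbb R^n}\ \#\{\text{pieces of the proximal path of }x\}.$$

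Several related counts are known. Mairal and Yu [8] proved that the unconstrained lasso has exactly $(3^n+1)/2$ pieces in the worst case, after Gärtner et al. [3] gave an exponential bound for support vector machines. For the constrained lasso, Gaines et al. [2] developed a path algorithm, and Hobson et al. [4] obtained an exponential upper bound by counting patterns. Koning and Bekker [5] treated orthogonal designs with a unit-sum constraint. Van den Berg [11] obtained a linear bound for the projection of a line onto an $\ell_1$ ball, using the convexity of its multiplier. Closest in spirit is the work of Bento et al. [1] on the one-dimensional fused lasso. They showed that unequal weights can raise the number of pieces from linear to quadratic, and asked for conditions that keep it linear. We know of no earlier result that determines the count as a function of the weights.

Our answer is as follows. After changing signs and permuting coordinates, suppose that $0<\mu_1\le\dots\le\mu_n$, and put $\kappa=\mu_n/\mu_1$. For $0\le k<i\le j\le n$, define
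$$S(k,i)=\sum_{l\le k}\mu_l\Big(1-\frac{\mu_l}{\mu_i}\Big),\qquad E(k,i,j)=\Big(\frac1{\mu_i}-\frac1{\mu_j}\Big)\Big(\sum_{l\le k}\mu_l^2+\sum_{l=i}^j\mu_l^2\Big),$$
$$\Lambda(\mu)=\max_{1\le k<i\le j\le n}\ \frac{(j-i+1)\,S(k,i)}{\mu_k+E(k,i,j)}.\tag{2}$$
We prove that, for every $\mu$ and $c$,
$$n+\Lambda(\mu)\ \lesssim\ K(\mu,c)\ \lesssim\ \big(n+\Lambda(\mu)\big)\log^3(n\kappa).$$
The quotient in (2) measures how often the $k$ lightest coordinates can switch the coordinates $i,\dots,j$ on and off. The upper bound says that no other mechanism does substantially better. For specific weights we obtain the following orders.

| Weights | $K(\mu,c)$ |
|---|---|
| $\mu_l=1$ | $\Theta(n)$ |
| $\mu_l=n+l$ | $\Theta(n\log n)$ |
| $\mu_l=l$ | $\Theta(n^{6/5})$ |
| $\mu_l=l^p$, with $p>0$ fixed | $\Theta(n^{(4p+2)/(3p+2)})$ |
| independent standard Gaussian | $n^{6/5+o(1)}$, with high probability |

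Section 2 describes the proximal path and two quantities that are monotone along it. Section 3 proves the bounds above. Section 4 finds the exact worst case for problem (1), and Section 5 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, and ${\rm soft}_\lambda(u)={\rm sign}(u)(|u|-\lambda)_+$, applied componentwise. For $U\subseteq[n]$, let $M(U)=\sum_{l\in U}\mu_l$ and $W(U)=\sum_{l\in U}\mu_l^2$. We put $d_l=1/\mu_l$. One-sided limits at $t$ are indicated by $t^-$ and $t^+$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which may depend on $p$ when $\mu_l=l^p$.

## 2 Structure of the proximal path

Rescaling $(\mu,c)$ changes neither the path nor $\Lambda(\mu)$. Hence, in Sections 2 and 3, we assume $1=\mu_1\le\dots\le\mu_n=\kappa$ unless stated otherwise.

By [6, Propositions 1 and 2], we have $z(\lambda)={\rm soft}_\lambda(x-w\mu)$, where $w$ solves
$$f(\lambda,w):=\mu^\top{\rm soft}_\lambda(x-w\mu)=c.$$
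The function $f$ is nonincreasing in $w$, and $z$ is continuous in $(\lambda,x)$ by strong convexity. If $z(\lambda)=0$, the same $w$ works for all larger $\lambda$. Thus $z\ne0$ exactly on an interval $(0,\bar\lambda)$. There, any nonzero coordinate determines $w=w(\lambda)$, so $w$ is unique and continuous.

Introduce the $2n$ lines $a_l(\lambda)=d_l(x_l-\lambda)$ and $\bar a_l(\lambda)=d_l(x_l+\lambda)$. Then
$$P:=\{l:z_l>0\}=\{l:a_l>w\},\qquad N:=\{l:z_l<0\}=\{l:\bar a_l<w\},$$
and the constraint reads
$$\sum_{l\in P\cup N}\mu_lx_l=c+w\,W(P\cup N)+\lambda\big(M(P)-M(N)\big).\tag{3}$$
An *event* is a value $\lambda\in(0,\bar\lambda)$ at which the graph of $w$ meets one of the lines. We call $x$ *generic* if the lines are distinct, there are finitely many events, and each event involves one line only. The next proposition reduces our problem to counting events.

**Proposition 1.** *The nongeneric inputs lie in finitely many hyperplanes, and $K(\mu,c)$ is attained at a generic input. For generic $x$, exactly one coordinate joins or leaves $P\cup N$ at each event, and the number of pieces exceeds the number of events by one or two.*

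*Proof.* Equality of two lines is a linear condition on $x$. If an event involves two lines, they belong to distinct indices $i,j\notin P\cup N$, and
$$x_i=w\mu_i\pm\lambda,\qquad x_j=w\mu_j\pm\lambda.$$
Together with (3), this expresses three independent linear forms in $x$ through two parameters, so $x$ lies in a hyperplane. If two events involve the same line, of index $i$, and the same sets $P,N$, then (3) describes that line. Setting $\lambda=0$ gives a nontrivial affine equation in $x$. Only finitely many hyperplanes arise in these ways.

A breakpoint is witnessed by a nonzero second difference of $z$ at three nearby parameters. Such witnesses survive small changes of $x$, so the maximum is attained generically.

Suppose that $P$ and $N$ were the same on both sides of an event. By (3), the difference between $w$ and the line would be affine near the event, with an isolated zero. It would then change sign, a contradiction. Hence one coordinate vanishes on exactly one side, and the event is a breakpoint. The only other possible breakpoint is $\bar\lambda$. ∎

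For the rest of this section, $x$ is generic. Between events, define
$$\omega=-w'=\frac{M(P)-M(N)}{W(P)+W(N)},\qquad \Theta=\min\{M(P),M(N)\},$$
$$\Psi=M(P)-\omega W(P)=M(N)+\omega W(N)=\frac{M(P)W(N)+M(N)W(P)}{W(P)+W(N)}.\tag{4}$$
If $P$ or $N$ is empty, then $\Theta=\Psi=0$. Otherwise $1\le\Theta\le\Psi\le n\kappa$. Although $\omega$ can oscillate, the other two quantities cannot.

**Proposition 2.** *When $i$ leaves $P$, we have $\omega<d_i$ on both sides of the event. When $i$ joins $P$, we have $\omega>d_i$ on both sides. The value of $\omega$ decreases at each change of $P$ and increases at each change of $N$. Both $\Psi$ and $\Theta$ are nonincreasing.*

*Proof.* The first two assertions hold because $a_i-w$ has slope $\omega-d_i$. The value of $\omega$ with $i\in P$ is a strict convex combination of $d_i$ and the value without $i$. Hence $\omega$ decreases in both cases, and $\Psi=M(N)+\omega W(N)$ does not increase.

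A departure cannot increase $\Theta$. At an arrival in $P$ we have $\omega>0$, so $\Theta=M(N)$ on both sides. Changes of $N$ are handled by the symmetry $(x,c)\mapsto(-x,-c)$, which exchanges $P$ and $N$ and negates $\omega$. ∎

We next compare $\Psi$ with a quantity attached to each line. Put
$$U_i(\lambda)=\{l:a_l(\lambda)\ge a_i(\lambda)\},\qquad R_i(\lambda)=\sum_{l\in U_i(\lambda)}\mu_l^2(d_l-d_i).$$

**Lemma 1.** *The function $R_i$ is nonincreasing, and it drops by $\mu_l^2|d_l-d_i|$ when $a_l$ crosses $a_i$. Moreover:*

*(a) If $i$ leaves $P$ at $t$, then $\Psi(t^-)-R_i(t)=(d_i-\omega(t^-))\,W(P(t^-))>0$.*

*(b) If $i$ joins $P$ at $t$, then $\Psi(t^+)<R_i(t)$.*

*(c) If $i$ joins $P$ or $N$ at $t$, then $\Psi(t^+)<M(\{l:\mu_l<\mu_i\})$.*

*Proof.* An index with $d_l>d_i$ can only leave $U_i$, and one with $d_l<d_i$ can only join it. This gives the first assertion. At an event on $a_i$, the set $U_i$ equals $P$ taken on the side where $i\in P$. On that side $\Psi-R_i=(d_i-\omega)W(P)$, so Proposition 2 gives (a) and (b). Part (c) follows from (b), the definition of $R_i$, and symmetry. ∎

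**Remark 1.** The function $\sum_l\mu_l|z_l(\lambda)|$ has derivative $-2\Psi$ and is therefore convex. The multiplier itself need not be convex, either in $\lambda$ or in $x$. For $\mu=(1,1)$, $c=\lambda=1$ and $x=(2,s)$, it equals $-1,0,0$ at $s=-3,-1,1$. Thus the convexity assertion in [6, Proposition 4] does not hold. The B-subdifferential formulas of [6] do not use that assertion.

## 3 Characterization of the number of pieces

We prove the lower bound in Section 3.1 and the upper bound in Section 3.2. Specific weights are treated in Section 3.3.

### 3.1 Lower bound

We let the light coordinates leave the support on widely separated scales. Their signs are chosen so that $w$ repeatedly crosses the lines $a_i,\dots,a_j$. Alternating data on separated scales were also used in [1].

**Proposition 3.** *We have $K(\mu,c)\ge n-1$. Moreover, for all integers $0=r_0<r_1<\dots<r_q=k<i\le j\le n$ with $q\geq1$,*
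$$K(\mu,c)\ge(j-i+1)\Big(\sum_{a=1}^q\frac{S(r_a,i)-S(r_{a-1},i)}{3\mu_{r_a}+E(r_a,i,j)}-q-2\Big).\tag{5}$$

*Proof.* Take $x_l=0$ for $l\le n-2$, and choose $x_{n-1}<-2$ and $x_n>2$ with $\mu^\top x=c$. At $\lambda=1$, the multiplier is $-(\mu_n-\mu_{n-1})/(\mu_n^2+\mu_{n-1}^2)$, and $|w\mu_l|<1$ for all $l$. Hence $z(1)$ has exactly two nonzero entries for all nearby inputs. Choose a nearby generic input whose projection onto the hyperplane has full support. As $\lambda\downarrow0$ the path tends to this projection, so there are at least $n-2$ events.

Inequality (5) is trivial for $k=1$. Suppose that $k\ge2$.

**(i) Choice of signs.** Given signs $s_l\in\{\pm1\}$, define the nondecreasing functions
$$\Gamma_r(u)=\sum_{l\le r}\mu_l(\mu_lu-s_l)+\sum_{l=i}^j\mu_l(\mu_lu-1)_+.$$
Set $s_1=1$ and $s_2=-1$. Call $r\ge2$ a *turn* if either $s_r=1$ and $\Gamma_r(d_i)<0$, or $s_r=-1$ and $\Gamma_r(d_j)>0$. Put $s_{r+1}=-s_r$ at a turn, and $s_{r+1}=s_r$ otherwise. The two kinds of turn then alternate.

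Write $X_r=\Gamma_r(d_i)$, $E_r=E(r,i,j)$ and $\pi_r=\mu_r(1-\mu_rd_i)\in[0,\mu_r]$. We have
$$0\le X_0\le E_0,\qquad 0\le X_r-\Gamma_r(d_j)\le E_r.$$
A step with $s_r=1$ lowers $X$ by $\pi_r$. A step with $s_r=-1$ raises it by an amount in $[\pi_r,2\mu_r]$. By the sign rule, a downward step starts from $X_{r-1}\ge0$, and an upward step starts from $X_{r-1}\le E_{r-1}$. Induction gives
$$-\mu_r\le X_r\le E_r+2\mu_r.$$

Consequently, a run of equal signs within $(r_{a-1},r_a]$ has $\sum\pi_l\le3\mu_{r_a}+E_{r_a}$. The number of runs in this range is therefore at least the $a$-th quotient in (5). Every change of sign, except the one between $s_1$ and $s_2$, is a turn. Thus the number of turns is at least the sum in (5) minus $(q+1)$.

**(ii) Choice of the input.** Let $\varepsilon>0$ be small, and put $\xi_l=\varepsilon^{2l}$ for $3\le l\le k$. Choose $\xi_1,\xi_2\ge1$ with $\sum_{l\le k}s_l\mu_l\xi_l=c$. Define
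$$x_l=s_l(1+\xi_l)\quad(l\le k),\qquad x_l=1\quad(i\le l\le j),\qquad x_l=0\quad\text{otherwise}.$$
Fix $2\le r\le k$ and $i\le p\le j$. Put $t=\varepsilon^{2r+1}$ and $\lambda_r=1+t$, so that $a_p(\lambda_r)=-td_p$. As $\varepsilon\to0$,
$${\rm soft}_{\lambda_r}(x_l+t\mu_ld_p)=\begin{cases}s_l\xi_l+t(\mu_ld_p-s_l),&l\le r,\\ o(t),&r<l\le k,\\ t(\mu_ld_p-1)_+,&i\le l\le j,\\ 0,&\text{otherwise}.\end{cases}$$
The second case uses $\mu_ld_p\le1$. Since $\sum_{l\le r}s_l\mu_l\xi_l=c+o(t)$, we obtain
$$f(\lambda_r,a_p(\lambda_r))=c+t\big(\Gamma_r(d_p)+o(1)\big).$$

At a turn of the first kind, this is less than $c$ for all $p\in\{i,\dots,j\}$, so all these indices lie in $P$. At a turn of the second kind, it exceeds $c$, so none of them does. Also $z(\lambda_r)\ne0$, because $x_1>\lambda_r$ and $x_2<-\lambda_r$.

These strict inequalities survive a perturbation to a generic input. There are then at least $j-i+1$ events between consecutive turns, which proves (5). ∎

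### 3.2 Upper bound

Let $x$ be generic. A *gap* of $i$ is an interval $[t_0,t_1]$ such that $i$ leaves $P$ at $t_0$ and next joins $P$ at $t_1$. If $G$ bounds the total number of gaps for all $c$ and all generic $x$, then Proposition 1 and symmetry give
$$K(\mu,c)\le4G+4n+2.\tag{6}$$
By Lemma 1, on a gap of $i$ we have
$$\Psi(t_1^+)<R_i(t)<\Psi(t_0^-)\qquad(t_0\le t\le t_1).\tag{7}$$
Let $T=\Psi+\Theta$, and define the *cost* of the gap as $D=T(t_0^-)-T(t_1^+)$. It is at least the length of the interval in (7). We first relate the cost to the weights.

**Lemma 2.** *For a gap of $i$, let $J=N(t_0)\setminus N(t_1)$. Then either $D\ge\mu_i$, or $M(J)\le D\le3M(J)$. In particular, $D\ge1$.*

*Proof.* Suppose that $D<\mu_i$. If $\omega(t_0^-)\le0$, Lemma 1(a) and (7) would give $D\ge d_i\mu_i^2=\mu_i$. Hence
$$0<\omega(t_0^-)<d_i<\omega(t_1^+).$$
At both endpoints $N=\{l:\bar a_l<a_i\}$, and this set shrinks as $\lambda$ grows. Thus $\Theta$ drops by exactly $M(J)$. In particular, $\mu_l\le D<\mu_i$ for $l\in J$. By (4), $\Psi$ drops by at most $M(J)+d_iW(J)\le2M(J)$. Finally, $D>0$ forces $J\ne\emptyset$. ∎

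Call a gap *expensive* if $D>\Psi(t_1^+)/64$. Since $T\le2\Psi$, such a gap satisfies $T(t_0^-)>(1+\frac1{128})T(t_1^+)$. The function $T$ is nonincreasing, with values in $\{0\}\cup[2,2n\kappa]$. Hence each coordinate has $O(\log(n\kappa))$ expensive gaps.

To every other gap we assign a *type* $(\rho,\psi,B)$, consisting of the powers of two with
$$\rho\le\mu_i<2\rho,\qquad\psi\le\Psi(t_1^+)<2\psi,\qquad B/2<D\le B.$$
Then $1\le B<\psi/16$, and there are $O(\log^3(n\kappa))$ types. Fix one of them, and put
$$L=\{l:\mu_l\le B\},\qquad m=\min\{\psi,M(L)\}.$$
Call a parameter *ordinary* if it is not an event and no two lines $a_l$ meet there. The next lemma shows that few parameters suffice to meet all gaps of the fixed type.

**Lemma 3.** *There is a set of at most $20m/B$ ordinary parameters that meets the interior of every gap of type $(\rho,\psi,B)$.*

*Proof.* Consider pairwise disjoint gaps of this type. Each starts with $T<5\psi$ and lowers $T$ by more than $B/2$. So there are at most $10\psi/B$ of them.

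Suppose now that $M(L)<\psi$. By Lemma 1(c), no index of $L$ joins $P$ or $N$ up to the end of the last of these gaps. Each gap therefore belongs to an index with $\mu_i>B\ge D$. By Lemma 2, its set $J$ lies in $L$ and satisfies $M(J)>B/6$. These sets are pairwise disjoint, since their members cannot rejoin $N$. So there are at most $6M(L)/B$ such gaps.

In either case, a disjoint family has at most $10m/B$ members. Repeatedly choosing the leftmost right endpoint among the gaps not yet met gives at most $10m/B$ points that meet all gaps. Replace each point by two nearby ordinary parameters, one on each side. ∎

The main step is to show that coordinates whose gaps overlap have nearly equal weights.

**Proposition 4.** *Let $t$ be ordinary, and let $H\ne\emptyset$ be the set of indices having a gap of type $(\rho,\psi,B)$ that contains $t$. Then there exist $1\le k<i\le j\le n$ with*
$$j-i+1\ge|H|/2,\qquad\rho\le\mu_i\le\mu_j<2\rho,\qquad S(k,i)\ge\psi/4,\qquad E(k,i,j)\le48B.$$

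*Proof.* **(i) Comparison of slopes.** Let $i_*\in H$ have the lowest line at $t$, and let $[t_0,t_1]$ be its gap. We claim that
$$|d_l-d_{i_*}|\,W(U_l(t))\le4B\qquad(l\in H).\tag{8}$$
List $U_{i_*}(t)\setminus P(t)$ as $l_1,\dots,l_q=i_*$, in decreasing order of $a_l(t)$. This list contains $H$. Put
$$\delta_r=d_{l_r}-d_{i_*},\quad W_r=W(U_{l_r}(t)),\quad y_r=\sum_{s>r}\mu_{l_s}^2\delta_s,\quad\xi_r=R_{i_*}(t)-R_{l_r}(t).$$
The definitions give $\xi_r=y_r+W_r\delta_r$. With $\theta_r=\mu_{l_r}^2/W_r\in(0,1]$, it follows that
$$y_{r-1}=y_r+\mu_{l_r}^2\delta_r=(1-\theta_r)y_r+\theta_r\xi_r.\tag{9}$$

We have $y_q=y_{q-1}=0$. Suppose that $r<q$ and that $a_{l_r}$ does not cross $a_{i_*}$ during $[t_0,t_1]$. Then $l_r$ lies in $P$ at $t_0$ and $t_1$, but not at $t$. So it has a gap that contains $t$ and lies inside $[t_0,t_1]$. By (7) and the monotonicity of $\Psi$, we get $|\xi_r|\le B$. Hence $|y_{r-1}|\le\max\{|y_r|,B\}$ by (9).

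For the lines that do cross $a_{i_*}$, Lemma 1 and (7) give
$$\sum\mu_{l_r}^2|\delta_r|\le R_{i_*}(t_0)-R_{i_*}(t_1)\le B.$$
Descending through (9), we conclude that $|y_r|\le2B$ for every $r$.

If $l_r\in H$, then $R_{l_r}(t)$ and $R_{i_*}(t)$ both lie within $B$ of $\Psi(t)$. Thus $|\xi_r|\le2B$, and $W_r|\delta_r|=|\xi_r-y_r|\le4B$. This proves (8).

**(ii) Choice of $i$ and $j$.** Let $H'$ consist of the $h=\lceil|H|/2\rceil$ members of $H$ with the lowest lines at $t$. Let $l'$ be its highest member, and put $U=U_{l'}(t)$. The set $U$ contains at least $h$ members of $H$, and $U\subseteq U_l(t)$ for all $l\in H'$. By (8), the values $d_l$ with $l\in H'$ differ by at most $8B/W(U)$.

Take $i=\min H'$ and $j=i+h-1\le\max H'$. Then $\rho\le\mu_i\le\mu_j<2\rho$, and
$$(d_i-d_j)W(U)\le8B,\qquad\sum_{l=i}^j\mu_l^2\le4\rho^2h\le4W(U).\tag{10}$$

**(iii) Choice of $k$.** By (7),
$$\sum_{l\in U}\mu_l^2(d_l-d_i)=R_{l'}(t)-(d_i-d_{l'})W(U)\ge\psi-8B>\psi/2.$$
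The left side is at most $S(i-1,i)$. Hence there is a least $k<i$ with $S(k,i)\ge\psi/4$, and necessarily $d_k>d_i$. For $U'=\{l\in U:l\ge k\}$, we obtain
$$(d_k-d_i)W(U')\ge\sum_{l\in U'}\mu_l^2(d_l-d_i)>\frac\psi4>S(k-1,i)\ge(d_k-d_i)W([k-1]).$$
Thus $W(U')\ge W([k-1])$. Also $W(U')\ge\mu_k^2$, since $U'$ is nonempty. Therefore $W([k])\le2W(U)$, and (10) gives $E(k,i,j)\le48B$. ∎

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\mu$ and $c$,*
$$\tfrac1{23}\big(n+\Lambda(\mu)\big)\le K(\mu,c)\le C\big(n+\Lambda(\mu)\big)\log^3(n\kappa).$$

*Proof.* Proposition 3 gives $K\ge n/2$ and, with $q=1$, also $K\ge\Lambda/3-3n$. These imply the lower bound.

For the upper bound, fix a type, and take $H,k,i,j$ as in Proposition 4. If $\mu_k\le2B$, let $k'=k$. Otherwise let $k'=|L|$. In the latter case $1\le k'<k$ and $\mu_i>2B$, so $S(k',i)\ge M(L)/2$. In both cases,
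$$\mu_{k'}\le2B,\qquad S(k',i)\ge m/4,\qquad E(k',i,j)\le48B.$$
Hence $|H|\le400\Lambda B/m$ by (2). By Lemma 3, each type contains at most $8000\Lambda$ gaps. Summing over the types, adding the expensive gaps and applying (6) completes the proof. ∎

### 3.3 Discussion of specific weights

For equal weights, Lemma 1(c) excludes all arrivals, so $K(\mu,c)=\Theta(n)$. More generally, $\kappa\le1+\delta\le2$ implies $\Lambda\le\delta n^2$. This order is attained when half of the weights equal $1$ and the others equal $1+\delta$.

The next theorem treats weights that are spread out. Its first two parts have no logarithmic loss.

**Theorem 2.** *The following statements hold uniformly in $c$.*

*(a) If $\mu_l=n+l$, then $K(\mu,c)=\Theta(n\log n)$.*

*(b) If $\mu_l=l^p$ with $p>0$ fixed, then $K(\mu,c)=\Theta(n^\gamma)$, where $\gamma=(4p+2)/(3p+2)$.*

*(c) If the entries of $\mu$ are independent standard Gaussian variables, then $n^{6/5}\lesssim K(\mu,c)\lesssim n^{6/5}\log^5n$ with probability tending to one.*

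*Proof.* We may assume that $n$ is large.

(a) Normalize to $\mu_l=(n+l)/(n+1)\in[1,2]$. In (5), take $j=n$ and $j-i+1=h=\lceil\sqrt n\rceil$. Let $r_a=2^ah$ for all $a\ge1$ with $2^ah\le n/2$. Each numerator is $\gtrsim r_a$, and each denominator is $\lesssim r_a/\sqrt n$. Since $q\asymp\log n$, the lower bound follows.

For the upper bound, note that $\omega$ passes $d_i$ upward during each gap of $i$. By Proposition 2, this happens at an event where some $l$ leaves $N$, with $\omega^+>0$. The jump there is
$$\Delta=\frac{\mu_l+\mu_l^2\omega^+}{W(P\cup N^-)}\ge\frac1{4n}.$$
The values $d_i$ are at least $1/(4n)$ apart, so the jump passes at most $8n\Delta$ of them.

Since $|\omega|\le1$ and $M(P)\le W(P)$, equation (4) gives $1\le\Psi^-\le2W(P)$ and
$$\Delta=\frac{\Psi^--\Psi^+}{W(P)}\le\frac{2(\Psi^--\Psi^+)}{\Psi^-}.$$
The function $\Psi$ is nonincreasing, with values in $\{0\}\cup[1,2n]$. These jumps therefore sum to at most $2\log(2n)+2$. Now apply (6).

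(b) For the lower bound, take
$$j=n,\qquad k\asymp n^{(3p+1)/(3p+2)},\qquad j-i+1\asymp n^{(p+1)/(3p+2)}.$$
Then $S(k,i)\asymp k^{p+1}$ and $E(k,i,j)\lesssim k^p$, so $\Lambda\gtrsim n^\gamma$.

For the upper bound, write a type as $\rho=s^p$, $\psi=u^{p+1}$ and $B=\beta u^p$, where $1\le s,u\le n$. Then $m/B\le u\min\{\beta^{-1},\beta^{1/p}\}$. The indices in Proposition 4 satisfy $k\gtrsim u$ and $i,j\asymp s$. Thus $h=j-i\ge|H|/2-1$ satisfies
$$h\,s^{-p-1}\big(u^{2p+1}+hs^{2p}\big)\lesssim\beta u^p.$$
Put $u=v\,s^{(3p+1)/(3p+2)}$, and use each term on the left separately to bound $h$. By Lemma 3, the number of gaps of this type is
$$\lesssim u+s^\gamma\min\{\beta^{-1},\beta^{1/p}\}\,\min\{\beta v^{-p},\ \beta^{1/2}v^{1+p/2}\}.$$

We sum successively over $\beta$, $v$ and $s$, each of which runs through a geometric progression. The sum of the second term over $\beta$ is $\lesssim s^\gamma v^{1+p/2}$ for $v\le1$, and $\lesssim s^\gamma v^{-p}\log(2v)$ for $v\ge1$. The remaining two sums give $O(n^\gamma)$. The terms $u$ and the expensive gaps contribute $O(n\log^3n)=o(n^\gamma)$.

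(c) Let $\mu_l$ denote the sorted absolute values, without rescaling. Standard tail and union bounds give the following with probability tending to one:

- $n^{-2}\le\mu_1\le\mu_n\le\log n$.
- Every interval of length $\ell$ contains $O(n\ell+\log n)$ weights.
- The intervals $[0,n^{-1/5}]$ and $[1,1+n^{-3/5}]$ contain $\Theta(n^{4/5})$ and $\Theta(n^{2/5})$ weights, respectively.

Let $[k]$ and $\{i,\dots,j\}$ index the weights in these last two intervals. Then $S(k,i)\gtrsim n^{3/5}$ and $\mu_k+E(k,i,j)\lesssim n^{-1/5}$, so $\Lambda\gtrsim n^{6/5}$.

Conversely, let $V$ be any quotient in (2), and put $h=j-i+1$ and $M=M([k])$. Since $V\le hk$, we may assume that $h,k\ge n^{1/5}$. The first two properties give $M\gtrsim k^2/n$ and
$$E(k,i,j)\ge\sum_{l=i}^j(\mu_l-\mu_i)\gtrsim\frac{h^2}n,\qquad E(k,i,j)\gtrsim\frac h{n\log^2n}\cdot\frac{M^2}k.$$
It follows that
$$V^2\lesssim hk\cdot\frac{nM}h\lesssim(nM)^{3/2},\qquad V\lesssim n^{3/2}M^{-1/2}\log^2n.$$
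Hence $V^5\lesssim n^6\log^6n$, and Theorem 1 gives the result. ∎

**Remark 2.** For the normalized weights in (a), we have $S(k,i)\lesssim k$ and $\mu_k+E(k,i,j)\gtrsim1+(j-i)k/n$. Thus $\Lambda=O(n)$. The logarithmic factor in Theorem 1 therefore cannot be removed altogether.

## 4 The solution path of affine-constrained least squares

We now allow any $A$ of full column rank in (1), and any $\mu$ with nonzero entries. We begin with the restrictions on sign vectors. Part (b) below adapts an argument of [8].

**Lemma 4.** *Along the solution path of (1), the following hold.*

*(a) Each sign vector that occurs does so on an interval, on which $z$ is affine. The sign vector is constant in the interior of each piece.*

*(b) A nonzero sign vector and its negative cannot both occur.*

*Proof.* (a) For a fixed sign vector, the optimality conditions are linear equations and inequalities in $(\lambda,z,w)$. Convexity of this system and uniqueness of $z$ give the first assertion.

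Consider a piece with direction $h=z'$. Then $\mu^\top h=0$, and for all but finitely many $\lambda$ in the piece,
$$h^\top A^\top(Az-b)+\lambda\,h^\top{\rm sign}(z)=0.$$
The first term is continuous. The second would jump upward if any coordinates changed sign. Hence no coordinate changes sign.

(b) Suppose that ${\rm sign}\,z(\lambda)=\sigma=-{\rm sign}\,z(\lambda')\ne0$, and put $h=z(\lambda)-z(\lambda')$. Subtracting the two stationarity conditions and multiplying by $h$ gives
$$\|Ah\|^2+(\lambda+\lambda')\sigma^\top h=0.$$
This is impossible, since $\sigma^\top h>0$. ∎

To attain the resulting bounds, we construct an unconstrained path together with hyperplanes that cut it many times. The tripling step is modeled on [8]. The additional function $\phi$ below is what handles $c=0$.

For $Q\succ0$ and $v\in\mathbb R^\nu$, let $y(t)$ minimize
$$\tfrac12y^\top Qy-t\,v^\top y+\|y\|_1.\tag{11}$$
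A *window* is a compact interval of values $t>0$ on which $\sigma={\rm sign}\,y(t)$ is constant and nonzero, and on which $|(tv-Qy(t))_l|<1$ whenever $\sigma_l=0$. On a window, $y$ is affine.

**Proposition 5.** *For every $\nu\ge0$, there exist $Q$, $v$, and linear functions $\tau(t,y)=\tau_0t+g^\top y$ and $\phi(y)$, with all coefficients of $\tau$ and $\phi$ nonzero and $\tau_0>\|v\|_\infty$, such that (11) has $(3^\nu-1)/2$ windows with distinct sign vectors and the following properties.*

*(a) On each window, $\tau$ takes values below $-1$ and above $1$, and $\phi<0$ where $\tau=-1$.*

*(b) On all but at most $2^\nu-1$ windows, $\phi>0$ where $\tau=1$.*

*Proof.* For $\nu=0$, take $\tau=t$ and $\phi=0$. Assume the result for $\nu$, and rescale $\phi$ so that $|\phi|<1$ on all windows. Choose $\beta$ so large that $\tau$ covers $[-1-2/\beta,\,1+2/\beta]$ on each window, and that $(1+2/\beta)\|v\|_\infty<\tau_0$. Along the path, set
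$$\zeta={\rm soft}_1(\tau),\qquad\tilde\tau=\tau-(1+\beta)\zeta,\qquad\tilde\phi=\phi-\beta\zeta.$$

On a given window, let $\phi_\pm$ be the value of $\phi$ where $\tau=\pm1$. The window contains three intervals on which $\tilde\tau$ runs affinely between $-1$ and $1$:

| Range of $\tau$ | Sign of $\zeta$ inside | $\tilde\phi$ at $\tilde\tau=-1$ | $\tilde\phi$ at $\tilde\tau=1$ |
|---|---|---|---|
| $[-1-2/\beta,\,-1]$ | $-$ | $\phi_-$ | $>1$ |
| $[-1,\,1]$ | $0$ | $\phi_-$ | $\phi_+$ |
| $[1,\,1+2/\beta]$ | $+$ | $<-1$ | $\phi_+$ |

One more such interval is $1\le\tau_0t\le1+2/\beta$. There $y=0$ and $\|tv\|_\infty<1$, and $\tilde\phi=-2$ where $\tilde\tau=-1$.

We now have $(3^{\nu+1}-1)/2$ intervals, in whose interiors $(y,\zeta)$ has distinct nonzero sign vectors. On all of them, $\tilde\phi<0$ at $\tilde\tau=-1$. On all but at most $2(2^\nu-1)+1$ of them, $\tilde\phi>0$ at $\tilde\tau=1$. Multiply $\tilde\tau$ by $1+\eta$ for a small $\eta>0$, and then shrink each interval slightly into its interior. Properties (a) and (b) now hold for $\tilde\tau$ and $\tilde\phi$.

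It remains to realize $\zeta$ as a variable. Add to (11) the term
$$\varepsilon\big(\tfrac12\zeta^2-\zeta\,\tau(t,y)+|\zeta|\big).$$
With $y_{\nu+1}=\varepsilon\zeta$, this is again a problem of the form (11). Its vector is $(v,\tau_0)$, and its matrix is positive definite for small $\varepsilon>0$. Its optimality conditions are
$$\zeta={\rm soft}_1(\tau(t,y)),\qquad tv-Qy+\varepsilon\zeta g\in\partial\|y\|_1.$$

For a fixed sign vector, the equations for the nonzero entries of $(y,\zeta)$ form a linear system. At $\varepsilon=0$ it is block triangular and nonsingular. Its solution therefore converges uniformly on the corresponding interval as $\varepsilon\to0$, and all the strict inequalities persist. Finally, $(1+\eta)\tau_0>\|(v,\tau_0)\|_\infty$, and all coefficients of $\tilde\tau$ and $\tilde\phi$ are nonzero. ∎

We can now determine the worst case exactly.

**Theorem 3.** *Fix $n\ge2$ and $c\in\mathbb R$. Over all $A$ of full column rank, all $b$, and all $\mu$ with nonzero entries, the largest number of pieces of the solution path of (1) is*
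$$\frac{3^n-1}2\quad\text{if }c\ne0,\qquad\qquad\frac{3^n+3}2-2^n\quad\text{if }c=0.$$

*Proof.* If $c\ne0$, the zero sign vector is infeasible, and Lemma 4 gives the upper bound. If $c=0$, the zero vector is allowed. However, the $2^n-1$ pairs $\pm\sigma\ne0$ with all $\sigma_l\mu_l\ge0$ are infeasible. This gives the bound $1+(3^n-1)/2-(2^n-1)$.

For attainment, apply Proposition 5 with $\nu=n-1$. Let $\chi=\tau$ if $c\ne0$, and $\chi=\phi$ if $c=0$. Add $|y_n|$ to (11), and impose the constraint $y_n=\varepsilon\chi$.

Substitute $t=1/\lambda$ and $z=\lambda(y,y_n)$, and multiply the objective by $\lambda^2$. After rescaling, the constraint becomes $\mu^\top z=c$ with all $\mu_l\ne0$. Adding $(\mu^\top z-c)^2$ makes the quadratic part positive definite without changing the solution. We thus obtain an instance of (1).

For small $\varepsilon$, the strict inequalities ensure that $y$ keeps its sign vector $\sigma$ on every window, and that $y=0$ for small $t$. On each window where $\chi$ changed sign, it still does, so both $(\sigma,1)$ and $(\sigma,-1)$ occur on intervals of positive length. With $I={\rm supp}\,\sigma$, the solutions on these intervals are
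$$y_I=Q_{II}^{-1}\big(tv-\sigma\mp\varepsilon\nabla_y\chi\big)_I.$$
The two expressions differ by a nonzero constant. By continuity, $(\sigma,0)$ must therefore occur on an interval of positive length between them.

By Lemma 4(a), each such window yields three pieces. Every other window yields at least one, and the region $y=0$ yields one more. The function $\tau$ changes sign on all windows, which gives
$$1+3\cdot\frac{3^{n-1}-1}2=\frac{3^n-1}2$$
pieces. The function $\phi$ changes sign on all but at most $2^{n-1}-1$ windows, so this count falls by at most $2^n-2$. Both counts equal the upper bounds. ∎

## 5 Conclusion

For every constraint, the worst-case number of pieces of the proximal path is $n+\Lambda(\mu)$, up to a factor $O(\log^3(n\kappa))$. Long paths arise when many light coordinates act on a cluster of nearly equal heavier ones. For general designs, the worst case over all constraints attains the bound imposed by feasibility and sign symmetry.

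Two refinements remain open. The best power of the logarithm in Theorem 1 lies between one and three. Also, Theorem 3 maximizes over $\mu$, so it does not give the exact worst case for a prescribed constraint such as $\mu=(1,\dots,1)$.
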